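\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\dist}{d_{\mathrm H}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fC}{\mathfrak{C}}

\begin{document}

\title{A Quantum Sphere-Covering Bound for High-Rate\\ Binary Quantum Random Access Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary $(n,m)$ quantum random access code (QRAC) stores $n$ bits in $m$ qubits so that one requested bit can be read. Tan and Jafar determined the optimal average success probability when the redundancy $k=n-m$ is one or two. Their square-root formula is known to fail for large $k$. We prove a bound that takes its place. Suppose that an $n$-bit string can be guessed from a quantum system with probability at most $c/\binom nt$, where $0<c\le1$ and $t=o(\sqrt{n/\log n})$ is an integer. Then the error probabilities of its individual bits sum to at least
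\[
t+\max\Bigl\{\tfrac{1-c}{2},\ \tfrac34-c,\ 1-2c\Bigr\}-o(1).
\]
This is tight for every such $t$ and every fixed $c$, whereas the classical optimum is $t+1-c+o(1)$. The bound applies to QRACs of every redundancy $k\le\sqrt n$. We construct QRACs that attain it asymptotically whenever $2^k=o(n^2)$, and in further ranges of $k$. In particular, if $K\to\infty$ and $K=n^{o(1)}$, then for all but $o(K)$ redundancies $k\le K$, replacing $m$ bits by $m$ qubits improves the optimal success probability by asymptotically as much as adding one classical bit. The converse applies a discrete quadrature inequality to the distance distribution of the pretty good measurement.
\end{abstract}

\section{Introduction}

A memory that is too small to hold a string may still answer most questions about it. Quantum random access codes (QRACs) \cite{ANTV} measure how well a quantum memory can do this. A uniform string $X\in\bits^n$ is stored in $m<n$ qubits, and a decoder is then asked for one uniformly chosen bit. Write $P^{Q,\avg,\opt}_{n,m}$ for the optimal average success probability, and $P^{C,\avg,\opt}_{n,m}$ for its counterpart with $m$ classical bits. The basic problems are to find the quantum optimum and to say how much it gains over the classical one.

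We study both problems at high rate, where the redundancy $k=n-m$ is small compared with $n$. Success probabilities are then close to one, so we work with the optimal \emph{total errors}
\begin{equation}
D^Q_{n,m}:=n\bigl(1-P^{Q,\avg,\opt}_{n,m}\bigr),\qquad
D^C_{n,m}:=n\bigl(1-P^{C,\avg,\opt}_{n,m}\bigr).
\end{equation}

\subsection{Prior work and problem status}

The standard converse is Nayak's entropy bound \cite{Nayak}, which reads $k\le n\,h_2(D^Q_{n,m}/n)$ with $h_2$ the binary entropy. Classical codes meet it to within $O(\log n)$ bits \cite{ANTV}. At high rate this slack is significant. For fixed $k$, the resulting lower bound on $D^Q_{n,m}$ tends to zero.

Man\v{c}inska and Storgaard \cite{MS} proved the square-root bound $P^{Q,\avg,\opt}_{n,m}\le\frac12+\frac12\sqrt{m/n}$ for $m\le2$. Suzuki \cite{Suzuki} attained this value for $k=1$, and Akibue et al.\ \cite{Akibue} attained it for $k=2$. Tan and Jafar \cite{TJ} proved both constructions optimal, and their paper is our starting point. For fixed $k$, the square-root formula predicts $D^Q_{n,m}\to k/4$. This cannot persist, since Hamming codes give total error below one; see Liu \cite{Liu}.

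On the classical side, the relevant converse is the sphere-covering bound \cite[Theorem~6]{Kondo}. It counts the strings near the decoder's output. A QRAC has no such output string, because its $n$ measurements need not be compatible. Kondo et al.\ \cite{Kondo} list the size of the classical--quantum gap as an open question.

Behind this lies a question that does not mention dimension: if each bit can be read well, how likely can we guess the whole string? Quantum union bounds \cite{Gao,OV} give estimates when the total error is below one. Lin and de Wolf \cite{LdW} showed that the pretty good measurement (PGM) recovers most of the bits. We need the sharp probability of recovering all of them, including when the total error is large. In the terminology of \cite{Tavakoli}, this is random access coding under an information restriction.

\subsection{Main results and proof idea}

Define
\begin{equation}
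\Phi(c):=\max\Bigl\{\frac{1-c}{2},\ \frac34-c,\ 1-2c\Bigr\},\qquad 0\le c\le1.
\label{eq:Phi}
\end{equation}
Its graph is the polygon through $(0,1)$, $(\frac14,\frac12)$, $(\frac12,\frac14)$ and $(1,0)$. Our main result, Theorems~\ref{thm:converse} and~\ref{thm:tight}, answers the last question for every integer $t=o(\sqrt{n/\log n})$ and every fixed $c\in(0,1]$. Among encodings whose guessing probability is at most $c/\binom nt$, the least total error is
\begin{equation}
t+\Phi(c)+o(1)\quad\text{(quantum)},\qquad\qquad t+1-c+o(1)\quad\text{(classical)}.
\label{eq:main}
\end{equation}

For QRACs the converse applies with $c=2^{-k}\binom nt$. To compare it with the entropy bound, fix a total error $t+f$ with $0<f<1$. The entropy bound permits a redundancy of $(t+f)\log_2n+O(1)$, while ours permits only $t\log_2n+O(1)$.

Theorem~\ref{thm:qrac} gives matching QRACs. It determines $D^Q_{n,m}$ up to $o(1)$ whenever $2^k=o(n^2)$, and it covers further ranges with larger, possibly growing, $t$. Corollary~\ref{cor:onebit} deduces that
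\begin{equation}
P^{Q,\avg,\opt}_{n,m}-P^{C,\avg,\opt}_{n,m}
=(1+o(1))\bigl(P^{C,\avg,\opt}_{n,m+1}-P^{C,\avg,\opt}_{n,m}\bigr)
\label{eq:onebit}
\end{equation}
for all but $o(K)$ redundancies $k\le K$, provided that $K\to\infty$ and $K=n^{o(1)}$. In this sense $m$ qubits are worth $m+1$ bits. We do not determine $D^Q_{n,m}$ for all $k$ close to $\log_2\binom nt$ when $t\ge2$.

As in \cite{LdW,TJ}, we compare $X$ with the PGM output $Y$. Their expected distance is at most twice the total error, and their joint distribution is a positive semidefinite (PSD) matrix. Tan and Jafar tested this matrix against the parity character. We use all characters, which gives Delsarte's inequalities \cite{Delsarte}, and we add two ingredients.

First, we show that $\Prb[\dist(X,Y)\le2t]$ is at most about $\binom nt\Prb[X=Y]$. Direct counting would give the much larger factor $\binom n{2t}$. The improvement resembles Kleitman's diameter theorem \cite{Kleitman}, and it undoes the doubling of errors by the PGM. Second, we also run the PGM after revealing the parity of $X$. This costs a factor of two in guessing probability and removes all odd distances. That factor is the extra bit in \eqref{eq:onebit}.

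Delsarte's inequalities were applied to average distances of classical codes in \cite{FWY,Mounits}. Tan and Jafar refer to a report \cite{TJlong} for limited extensions of their bounds. We have not seen that report, but the keywords of \cite{TJ} include linear programming and Krawtchouk polynomials, so we do not claim the idea of applying these tools to the PGM. The paired quadrature nodes in Lemma~\ref{lem:quad} are a standard device in discrete moment problems \cite{Prekopa}.

\section{Encodings and the Full-String PGM}

\subsection{Average-case model}

An \emph{encoding} $\fC$ consists of a distribution $\mu$ for $X\in\bits^n$, states $\rho_x$ on a finite-dimensional Hilbert space, and a positive operator-valued measure (POVM) $\{M_{0|i},M_{1|i}\}$ for each coordinate $i$. Its coordinate success probabilities, total error and guessing probability are
\begin{equation}
p_i:=\sum_x\mu(x)\Tr(\rho_xM_{x_i|i}),\quad
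D^{\fC}:=\sum_{i=1}^n(1-p_i),\quad
G^{\fC}:=\max_{\{\Lambda_x\}}\sum_x\mu(x)\Tr(\rho_x\Lambda_x),
\end{equation}
where the maximum is over POVMs. The encoding is \emph{classical} if its states are diagonal in a common basis.

An $(n,m)$ QRAC is an encoding with uniform $\mu$ and dimension at most $2^m$. Thus $D^Q_{n,m}$ is the minimum of $D^{\fC}$ over $(n,m)$ QRACs, and $D^C_{n,m}$ is the minimum over the classical ones. Since $\rho_x\preceq I$, one of $M$ equally likely strings stored in dimension $d$ can be guessed with probability at most $d/M$ \cite{Nayak}. In particular, every $(n,n-k)$ QRAC satisfies
\begin{equation}
G^{\fC}\le2^{-k}.
\label{eq:dim}
\end{equation}

For a classical encoding, the best bit decoders are functions of the stored symbol, and together they define a string $\hat X$. Each event $X=\hat X\oplus e$ has probability at most $G^{\fC}$. Hence, if $G^{\fC}\le c/\binom nt$ and $t\le n/4$, then
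\begin{equation}
D^{\fC}\ge t+1-G^{\fC}\sum_{j=0}^t(t+1-j)\binom nj\ge t+1-c\bigl(1+O(t/n)\bigr).
\label{eq:classical}
\end{equation}
This is the classical sphere-covering bound.

\subsection{The PGM and its distance distribution}

Let $\bar\rho=\sum_x\mu(x)\rho_x$, and take inverse powers on its support. The PGM \cite{HW} has elements $\mu(y)\bar\rho^{-1/2}\rho_y\bar\rho^{-1/2}$. Its outcome $Y$ satisfies
\begin{equation}
\Prb[X=x,Y=y]=\Tr(A_xA_y),\qquad A_x:=\mu(x)\bar\rho^{-1/4}\rho_x\bar\rho^{-1/4}.
\label{eq:gram}
\end{equation}
With $\dist$ the Hamming distance, put
\begin{equation}
q_j:=\Prb[\dist(X,Y)=j],\qquad q_{\rm odd}:=\sum_{j\text{ odd}}q_j,\qquad\Delta:=\sum_jjq_j.
\end{equation}

\subsection{Krawtchouk polynomials}

Define $K^n_j(w)$ by $\sum_jK_j^n(w)z^j=(1-z)^w(1+z)^{n-w}$, with $K^n_{-1}=0$, and let $\kappa_j^n=K_j^n/\binom nj$. We recall some standard facts \cite[Chapter~5]{MacS}. The polynomial $K_j^n$ has degree $j$ and leading coefficient $(-2)^j/j!$. For an integer $0\le w\le n$, the number $\kappa^n_j(w)$ is the mean of $a_1\cdots a_j$ over vectors $a\in\{\pm1\}^n$ with $w$ minus signs. In particular, $|\kappa_j^n(w)|\le1$ and $\kappa_j^n(n-w)=(-1)^j\kappa_j^n(w)$.

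Throughout, $W$ is binomial with parameters $(n,\frac12)$, and $\nabla F(w):=F(w+1)-F(w)$. We have
\begin{align}
\E[K_i^n(W)K_j^n(W)]&=\delta_{ij}\binom nj,\label{eq:orth}\\
\nabla K_j^n&=-2K_{j-1}^{n-1},\label{eq:diff}\\
(K_j^n+K_{j-1}^n)(w+1)&=(K_j^n-K_{j-1}^n)(w),\label{eq:shift}\\
(n-j)\kappa^n_{j+1}(w)&=(n-2w)\kappa^n_j(w)-j\kappa^n_{j-1}(w).\label{eq:rec}
\end{align}

\section{Main Results}

\subsection{The converse}

The converse rests on four lemmas. The first collects everything that we use about quantum measurements. It is essentially contained in \cite{BK,LdW,TJ}, and we include the short proof for an arbitrary prior.

\begin{lemma}\label{lem:pgm}
Every encoding satisfies $q_0\le G^{\fC}$, $\Delta\le2D^{\fC}$, and
\begin{equation}
\E\Bigl[\prod_{i:X_i\ne Y_i}a_i\Bigr]\ge0\qquad\text{for all }a\in[-1,1]^n.
\label{eq:psd}
\end{equation}
In particular, $q_{\rm odd}\le\frac12$.
\end{lemma}

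\begin{proof}
The first inequality holds by the definition of $G^{\fC}$. For the second, fix $i$ and put $B_b=\sum_{x:x_i=b}A_x$ and $R_b=\bar\rho^{1/4}M_{b|i}\bar\rho^{1/4}$. The operators $R_0,R_1$ are PSD and sum to $\bar\rho^{1/2}$, so $\Tr R_0^2+\Tr R_1^2\le1$. By Cauchy--Schwarz and \eqref{eq:gram},
\begin{equation}
p_i^2=\Bigl(\sum_b\Tr(B_bR_b)\Bigr)^2\le\sum_b\Tr B_b^2=\Prb[X_i=Y_i].
\end{equation}
Thus $\Prb[X_i\ne Y_i]\le2(1-p_i)$, and we sum over $i$.

For $a\in\{\pm1\}^n$, let $s(x)=\prod_{i:x_i=1}a_i$. The left side of \eqref{eq:psd} is then $\Tr[(\sum_xs(x)A_x)^2]\ge0$. It is affine in each $a_i$, so it is nonnegative on $[-1,1]^n$. Taking every $a_i=-1$ gives the last claim.
\end{proof}

The second lemma says that a nonnegative function with a large even-order difference has a large mean. It is a form of Gauss quadrature with integer nodes.

\begin{lemma}\label{lem:quad}
Let $1\le r\le n/2$ and $F:\{0,\ldots,n\}\to[0,\infty)$. If $\nabla^{2r}F(w)\ge\sigma$ for $0\le w\le n-2r$, then
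\begin{equation}
\E F(W)\ge\frac{\sigma}{4^r}\binom n{2r}\Big/\binom nr.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Call $\{0,\ldots,n\}$ the grid. The monic polynomials of degree $2r$ that are nonnegative on the grid form a nonempty polyhedron in $\mathbb R^{2r}$, and it contains no line. The function $\Pi\mapsto\E\Pi(W)$ is nonnegative on this polyhedron, so it attains its minimum at a vertex $\Pi$. At a vertex, $2r$ constraints are active. Hence the zero set $Z$ of $\Pi$ consists of $2r$ distinct grid points.

For $z\in Z$, let $\ell_z$ be the polynomial of degree $2r-1$ that equals one at $z$ and vanishes on the rest of $Z$. For small $\varepsilon>0$, the polynomial $\Pi+\varepsilon\ell_z$ lies in the polyhedron. Minimality therefore gives $\E\ell_z(W)\ge0$.

Write $F[S]$ for the divided difference of $F$ on a set $S$ of grid points. We claim that $F[S]\ge\sigma/(2r)!$ whenever $|S|=2r+1$. For consecutive points this is the hypothesis. Otherwise let $a=\min S$ and $b=\max S$, choose an integer $v\notin S$ between them, and put $T=S\cup\{v\}$. Then
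\begin{equation}
(b-a)F[S]=(b-v)F[T\setminus\{a\}]+(v-a)F[T\setminus\{b\}],
\end{equation}
and the claim follows by induction on $b-a$.

At a grid point $w\notin Z$, the interpolation error $F(w)-\sum_zF(z)\ell_z(w)$ equals $F[Z\cup\{w\}]\,\Pi(w)$. On $Z$ both the error and $\Pi$ vanish. Taking expectations gives
\begin{equation}
\E F(W)\ge\sum_{z\in Z}F(z)\,\E\ell_z(W)+\frac{\sigma}{(2r)!}\E\Pi(W)\ge\frac{\sigma}{(2r)!}\E\Pi(W).
\label{eq:FPi}
\end{equation}

It remains to bound $\E\Pi(W)$. Since $\Pi$ is positive at every grid point outside $Z$, an even number of elements of $Z$ lie above each such point. As $|Z|$ is also even, every maximal run of consecutive elements of $Z$ has even length. Thus $\Pi(w)=g(w)g(w+1)$ for a monic polynomial $g$ of degree $r$. Expand
\begin{equation}
g=\sum_{j=0}^rb_j(K_j^n+K_{j-1}^n),\qquad b_r=\frac{r!}{(-2)^r}.
\end{equation}
By \eqref{eq:shift}, $g(w+1)=\sum_jb_j(K^n_j-K^n_{j-1})(w)$. Therefore
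\begin{align}
\E\Pi(W)&=\sum_{j=0}^rb_j^2\left[\binom nj-\binom n{j-1}\right]\label{eq:squares}\\
&\ge\frac{r!^2}{4^r}\left[\binom nr-\binom n{r-1}\right]
=\frac{(2r)!}{4^r}\binom n{2r}\Big/\binom{n-r+1}{r}.\label{eq:last}
\end{align}
Step \eqref{eq:squares} expands a difference of two squares using \eqref{eq:orth}. Step \eqref{eq:last} drops terms that are nonnegative because $r\le n/2$. Since $\binom{n-r+1}r\le\binom nr$, the lemma follows from \eqref{eq:FPi}.
\end{proof}

The third lemma limits how negative a Krawtchouk polynomial of even degree can be.

\begin{lemma}\label{lem:kraw}
For even $s$ with $2\le s\le N$, and every integer $0\le w\le N$,
\begin{equation}
\kappa_s^N(w)\ge-\min\bigl\{1,(25s/N)^{s/2}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|\kappa_s^N(w)|\le1$, we may assume $s\le N/2$. By symmetry we may also assume $U:=N-2w\ge0$. Put $\lambda=\sqrt{s/N}$ and $\kappa_j=\kappa_j^N(w)$, so that $\kappa_0=1$ and $\kappa_1=U/N$.

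Case 1: $U\ge2\lambda N$. Then $\kappa_1\ge\lambda\kappa_0$. If $\kappa_j\ge\lambda\kappa_{j-1}>0$ and $j<s$, then \eqref{eq:rec} gives
\[
(N-j)\kappa_{j+1}\ge(U-s/\lambda)\kappa_j\ge\lambda N\kappa_j,
\]
so $\kappa_{j+1}\ge\lambda\kappa_j$. By induction, $\kappa_s>0$.

Case 2: $U<2\lambda N$. For $1\le j<s$, \eqref{eq:rec} gives $|\kappa_{j+1}|\le4\lambda|\kappa_j|+2\lambda^2|\kappa_{j-1}|$. By induction, $|\kappa_j|\le(5\lambda)^j$ for all $j\le s$.
\end{proof}

The fourth lemma is the central estimate. For an integer $t\ge0$, define
\begin{equation}
\gamma:=\frac{10^4\,t^2\ln n}{n},\qquad
S_{\rm even}:=\sum_{\substack{j\le2t\\ j\text{ even}}}(2t+1-j)q_j,\qquad
S_{\rm odd}:=\sum_{\substack{j\le2t\\ j\text{ odd}}}(2t+1-j)q_j.
\label{eq:gamma}
\end{equation}
We have not optimized the numerical constants.

\begin{lemma}\label{lem:short}
Suppose that $n\ge3$, $\gamma\le\frac14$ and $\binom ntq_0\le c$. Then
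\begin{equation}
S_{\rm even}\le c+7\gamma(1+c),\qquad S_{\rm odd}\le6\sqrt\gamma\,(1+c).
\end{equation}
\end{lemma}

\begin{proof}
For $t=0$ we have $S_{\rm even}=q_0$ and $S_{\rm odd}=0$. Let $t\ge1$, so that $n\ge4\cdot10^4t^2$. We first show that
\begin{equation}
q_{2r}\le e^{\gamma}\binom nrq_0+\sum_{u\ge1}(\gamma/3)^{\min\{u,t\}}\,q_{2r+2u},\qquad0\le r\le t.
\label{eq:recursion}
\end{equation}
This is trivial for $r=0$, so fix $1\le r\le t$. Put $\theta=e^{-\gamma/(2t)}$ and
\begin{equation}
F(w):=\sum_{j\text{ even}}q_j\theta^j\kappa_j^n(w).
\end{equation}
Average \eqref{eq:psd} over the vectors in $\{\pm\theta\}^n$ with $w$ minus signs and over their negatives. This shows that $F(w)\ge0$ for $w=0,\ldots,n$. By \eqref{eq:orth}, $\E F(W)=q_0$.

For $0\le w\le n-2r$, we have
\begin{align}
\nabla^{2r}F(w)&=\frac{4^r\theta^{2r}}{\binom n{2r}}\sum_{u\ge0}\binom{2r+2u}{2u}\theta^{2u}\kappa^{n-2r}_{2u}(w)\,q_{2r+2u}\label{eq:nablaF}\\
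&\ge\frac{4^r\theta^{2r}}{\binom n{2r}}\Bigl(q_{2r}-\sum_{u\ge1}\alpha_uq_{2r+2u}\Bigr),\label{eq:nablalow}
\end{align}
where the sums run over $2r+2u\le n$ and
\[
\alpha_u:=\binom{2r+2u}{2u}\theta^{2u}\min\{1,(100u/n)^u\}.
\]
Step \eqref{eq:nablaF} uses \eqref{eq:diff} and $\binom nj\binom j{2r}=\binom n{2r}\binom{n-2r}{j-2r}$. Step \eqref{eq:nablalow} uses Lemma~\ref{lem:kraw} with $N=n-2r\ge n/2$. Since $\theta^{-2r}\le e^\gamma$, Lemma~\ref{lem:quad} gives
\[
q_{2r}\le e^\gamma\binom nrq_0+\sum_{u\ge1}\alpha_uq_{2r+2u}.
\]
We bound $\alpha_u$ in three cases.

Case 1: $u\le t$. The binomial coefficient is at most $(4t)^{2u}/(2u)!\le(16t^2/u)^u$. Hence $\alpha_u\le(1600t^2/n)^u$.

Case 2: $t<u\le n/(100e^3)$. Put $v=u/t$. The binomial coefficient is at most $\binom{2t+2u}{2t}\le(2ev)^{2t}$, and $(100u/n)^u\le(100vt/n)^te^{-3(u-t)}$. Since $ve^{1-v}\le1$,
\[
\alpha_u\le\bigl[400e^2(t/n)(ve^{1-v})^3\bigr]^t\le(3000t/n)^t.
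\]

Case 3: $u>n/(100e^3)$. The binomial coefficient is at most $n^{2t}$, and $\theta^{2u}=e^{-\gamma u/t}\le n^{-3t}$. Hence $\alpha_u\le n^{-t}$.

As $\gamma/3\ge3000t^2/n$, all three cases give $\alpha_u\le(\gamma/3)^{\min\{u,t\}}$. This proves \eqref{eq:recursion}.

Taking $r=t$ gives $q_{2t}\le e^\gamma c+\gamma/3$. Next we show by induction on $h$ that
\begin{equation}
q_{2t-2h}\le(1+c)\gamma^h,\qquad1\le h\le t.
\label{eq:decay}
\end{equation}
We have $\binom n{t-h}q_0\le(2t/n)^hc\le(\gamma/3)^hc$. In \eqref{eq:recursion} with $r=t-h$, apply the induction hypothesis to the terms with $u<h$. The terms with $u\ge h$ sum to at most $(\gamma/3)^h$. Since $e^\gamma\le\frac32$,
\[
q_{2t-2h}\le\gamma^h\Bigl[\frac c2+(1+c)\sum_{u\ge1}3^{-u}+\frac13\Bigr]\le(1+c)\gamma^h,
\]
which is \eqref{eq:decay}. For $\gamma\le\frac14$ we have $e^\gamma\le1+2\gamma$ and $\sum_{h\ge1}(2h+1)\gamma^h\le5\gamma$. Therefore
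\[
S_{\rm even}\le(1+2\gamma)c+\gamma/3+5\gamma(1+c)\le c+7\gamma(1+c).
\]

For the odd distances, let $\tau=\sqrt{2\gamma}$ and take every $a_i=-\tau$ in \eqref{eq:psd}. Together with \eqref{eq:decay}, this gives
\begin{equation}
\sum_{j\text{ odd}}q_j\tau^{j-2t}\le\sum_{j\text{ even}}q_j\tau^{j-2t}\le1+(1+c)\sum_{h\ge1}2^{-h}=2+c.
\end{equation}
Since $\tau^2\le\frac12$, we have $l+1\le2\tau\cdot\tau^{-l}$ for every odd $l\ge1$. Taking $l=2t-j$ yields $S_{\rm odd}\le2\tau(2+c)\le6\sqrt\gamma(1+c)$.
\end{proof}

We can now prove the quantum sphere-covering bound.

\begin{theorem}\label{thm:converse}
Let $n\ge3$ and $t\ge0$ be integers with $\gamma=10^4t^2(\ln n)/n\le\frac14$, and let $0<c\le1$. Every encoding $\fC$ with $G^{\fC}\le c/\binom nt$ satisfies
\begin{align}
D^{\fC}&\ge t+\Phi(c)-13\sqrt\gamma,\label{eq:conv1}\\
D^{\fC}&\ge t+1-2c-21\gamma.\label{eq:conv2}
\end{align}
In particular, both bounds hold for $D^Q_{n,n-k}$ whenever $c=2^{-k}\binom nt\le1$.
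\end{theorem}

\begin{proof}
Let $\omega(j)=\max\{2t+1-j,0\}$. Every $j$ satisfies $j\ge2t+1-\omega(j)$, and every even $j$ satisfies $j\ge2t+2-2\omega(j)$. Use the first inequality for all $j$, or else use it only for odd $j$ and the second for even $j$. With Lemma~\ref{lem:pgm}, these two choices give
\begin{align}
2D^{\fC}\ge\Delta&\ge2t+1-S_{\rm even}-S_{\rm odd},\label{eq:line1}\\
2D^{\fC}\ge\Delta&\ge2t+2-q_{\rm odd}-2S_{\rm even}-S_{\rm odd}.\label{eq:line2}
\end{align}
By Lemmas~\ref{lem:pgm} and~\ref{lem:short}, we have $S_{\rm even}\le c+14\gamma$, $S_{\rm odd}\le12\sqrt\gamma$ and $q_{\rm odd}\le\frac12$. Since $\gamma\le\sqrt\gamma/2$, it follows that
\begin{equation}
D^{\fC}\ge t+\max\Bigl\{\frac{1-c}2,\frac34-c\Bigr\}-13\sqrt\gamma.
\label{eq:twolines}
\end{equation}

Now form an encoding $\fC'$ by adding a classical register that holds the parity of $X$. Keep the same bit decoders, so that $D^{\fC'}=D^{\fC}$. Any guessing strategy for $\fC'$ can be run on $\fC$ with a fair coin in place of the register. Hence $G^{\fC'}\le2G^{\fC}$.

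In $\fC'$, the operators $A_x$ and $A_y$ lie in orthogonal blocks when $x$ and $y$ have different parities. By \eqref{eq:gram}, its PGM therefore has $q_{\rm odd}=S_{\rm odd}=0$. Lemma~\ref{lem:short}, with $2c$ in place of $c$, gives $S_{\rm even}\le2c+21\gamma$. Applying \eqref{eq:line2} to $\fC'$ proves \eqref{eq:conv2}.

Since $21\gamma\le13\sqrt\gamma$, the bounds \eqref{eq:conv2} and \eqref{eq:twolines} together give \eqref{eq:conv1}. The statement about QRACs follows from \eqref{eq:dim}.
\end{proof}

For a redundancy $k\le\sqrt n$, the natural choice is the largest $t\le n/2$ with $\binom nt\le2^k$. The inequality $(n/t)^t\le2^k$ gives first $t\le k$ and then
\begin{equation}
t\le2k/\log_2n.
\label{eq:tk}
\end{equation}
So Theorem~\ref{thm:converse} applies for all large $n$, and the error term in \eqref{eq:conv1} is $O(k/\sqrt{n\log n})=o(1)$.

\subsection{Tightness for a given guessing probability}

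The only quantum component of our constructions is Suzuki's code \cite{Suzuki}. For every $L\ge2$, it is an $(L,L-1)$ QRAC with success probability $\frac12+\frac12\sqrt{1-1/L}$. Its total error is
\[
\frac{1}{2\bigl(1+\sqrt{1-1/L}\bigr)}\le\frac14+\frac1{4L}.
\]
Split a uniform string as $X=(U,V)$, where $U$ has $N=n-2L$ bits and $V$ consists of two blocks of $L$ bits. For $j\in\{0,1,2\}$, we say that $V$ is stored in \emph{mode $j$} if $j$ blocks are encoded by Suzuki's code and the others are stored exactly. Mode $j$ uses dimension $2^{2L-j}$ and contributes total error at most $j/4+1/(2L)$.

A random $t$-set of coordinates meets $V$ with probability at most $2Lt/n$. Hence
\begin{equation}
\binom Nt=(1-o(1))\binom nt\qquad\text{if }L=\lfloor\sqrt n\rfloor\text{ and }t=o(\sqrt n).
\label{eq:volume}
\end{equation}

\begin{theorem}\label{thm:tight}
Fix $c\in(0,1]$, and let $t=t(n)\ge0$ be integers with $t^2\ln n=o(n)$. The infimum of $D^{\fC}$ over encodings with $G^{\fC}\le c/\binom nt$ is $t+\Phi(c)+o(1)$. Over classical encodings it is $t+1-c+o(1)$. Both statements remain true if $X$ is required to be uniform.
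\end{theorem}

\begin{proof}
The lower bounds are \eqref{eq:conv1} and \eqref{eq:classical}. For the upper bounds, let $X$ be uniform and $L=\lfloor\sqrt n\rfloor$. Define $\fC_{r,j}$ by flipping a uniformly random $r$-set of the bits of $U$, storing the result classically, and storing $V$ in mode $j$. Given the classical register, there are $\binom Nr2^{2L}$ equally likely strings in dimension $2^{2L-j}$. Thus
\[
G^{\fC_{r,j}}\le2^{-j}\Big/\binom Nr,\qquad D^{\fC_{r,j}}\le r+\frac j4+\frac1{2L}.
\]
Consider the pair $\bigl(\binom ntG^{\fC},D^{\fC}-t\bigr)$ for the encodings $\fC_{t,0}$, $\fC_{t,1}$, $\fC_{t,2}$ and $\fC_{t+1,0}$. By \eqref{eq:volume}, these pairs are bounded above in each coordinate, up to $o(1)$, by
\[
(1,0),\qquad(\tfrac12,\tfrac14),\qquad(\tfrac14,\tfrac12),\qquad(0,1).
\]
These are the vertices of the graph of $\Phi$.

Choose one of the four encodings independently of $X$, and record the choice in a classical register. This averages both $G^{\fC}$ and $D^{\fC}$. Use the weights that represent the point $(c-\delta,\Phi(c-\delta))$. If $\delta\to0$ slowly enough, the mixture meets the guessing constraint and has total error at most $t+\Phi(c)+o(1)$. For the classical statement, mix only $\fC_{t,0}$ and $\fC_{t+1,0}$.
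\end{proof}

\subsection{Matching QRACs and the one-bit advantage}

To control the dimension as well, we replace the random bit flips by codebooks. Strings within distance $t$ of a first codebook may use the quantum modes. A second, much smaller codebook handles the remaining strings at distance about $t+1$.

For nonempty $C,C'\subseteq\bits^N$, put
\begin{equation}
\xi:=\Prb[\dist(U,C)\le t],\qquad\zeta:=\E\max\{\dist(U,C')-t-1,0\}.
\end{equation}

\begin{lemma}\label{lem:construct}
Let $\pi_0,\pi_1,\pi_2\ge0$ be multiples of $1/|C|$ with sum at most one. There is an encoding $\fC$ of a uniform $n$-bit string with
\begin{align}
\dim&\le2^{2L}\Bigl[|C|\Bigl(\pi_0+\frac{\pi_1}2+\frac{\pi_2}4\Bigr)+|C'|\Bigr],\label{eq:cdim}\\
D^{\fC}&\le t+1-\xi\Bigl(\pi_0+\frac{3\pi_1}4+\frac{\pi_2}2\Bigr)+\frac{\xi}{2L}+\zeta.\label{eq:cerr}
\end{align}
It is classical if $\pi_1=\pi_2=0$.
\end{lemma}

\begin{proof}
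Fix a rule for breaking ties between nearest codewords. Give label $j$ to $\pi_j|C|$ words of $C$, and leave the other words unlabeled. Suppose that the word of $C$ nearest to $U$ is within distance $t$ and has label $j$. Then store this word classically and store $V$ in mode $j$. In all other cases, store the nearest word of $C'$ and store $V$ exactly. The direct sum of the resulting spaces satisfies \eqref{eq:cdim}.

The decoder reads the stored codeword, which also identifies the mode. It answers queries about $U$ from that codeword. Since $V$ is independent of $U$, the conditional total error is at most $t+j/4+1/(2L)$ in the first case, and it is $\dist(U,C')$ in the second. Under a uniformly random labeling, the first case occurs with label $j$ with probability $\xi\pi_j$. So \eqref{eq:cerr} holds on average over labelings, and hence for some labeling.
\end{proof}

We use three classical facts about codes.
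\begin{enumerate}
\item[(F1)] Choose $M$ words of $\bits^N$ independently and uniformly, and put $v_j=M2^{-N}\binom Nj$. A given string is farther than $j$ from all of them with probability at most $e^{-v_j}$. So some code of size at most $M$ has $\xi\ge1-e^{-v_t}$, and some code of size at most $M$ has $\zeta\le e^{-v_{t+1}}+Ne^{-v_{t+2}}$.
\item[(F2)] If $2^h-1\le N$, a Hamming code padded with free coordinates has $2^{N-h}$ words and covering radius one. For fixed $t$ and large $N$, a shortened BCH code has at least $2^N/(2N)^t$ words and minimum distance at least $2t+1$ \cite{MacS}.
\item[(F3)] As $N\to\infty$ through all integers, there are codes with covering radius one and $(1+o(1))2^N/N$ words \cite{KP}.
\end{enumerate}

\begin{theorem}\label{thm:qrac}
Let $n\to\infty$, $m=n-k$ and $c=2^{-k}\binom nt$.
\begin{enumerate}
\item[(a)] Uniformly for $2\le k\le\log_2(n+1)$,
\begin{equation}
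D^Q_{n,m}=1-2^{1-k}+O(1/n).
\end{equation}
\item[(b)] Fix $t\ge1$. Put $c_1=1$, and $c_t=2^{-t-3}/t!$ for $t\ge2$. If $c\le c_t$ and $nc\to\infty$, then
\begin{equation}
D^Q_{n,m}=t+\Phi(c)+o(1).
\end{equation}
\item[(c)] Let $t\ge0$ depend on $n$. If $c\to0$ and $(t+1)^2(\ln n)/n=o(c)$, then
\begin{equation}
D^Q_{n,m}=t+1-(2+o(1))c,\qquad D^C_{n,m}=t+1-(1+o(1))c.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:converse} and \eqref{eq:classical}. In (a) we use $t=0$, for which $\gamma=0$. In (c) we use \eqref{eq:conv2} and $\gamma=o(c)$. For the upper bounds we apply Lemma~\ref{lem:construct}, with unspecified $\pi_j$ equal to zero.

(a) Take $t=0$, $L=\lfloor n/4\rfloor$ and $h=\lfloor\log_2(N+1)\rfloor$, so that $2^{-h}=O(1/n)$. Suppose first that $k\le h$. Let $C=\bits^N$, let $C'$ be the padded Hamming code of (F2), and let $\pi_2=4(2^{-k}-2^{-h})$. Then $\xi=1$, $\zeta=0$, and the dimension is at most $2^m$. By \eqref{eq:cerr},
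\[
D^{\fC}\le1-2^{1-k}+2^{1-h}+\frac1{2L}.
\]
If $k>h$, use instead the padded Hamming code of length $n$ and redundancy $k$. Its total error is at most $1=1-2^{1-k}+O(1/n)$.

In (b) and (c), take $L=\lfloor\sqrt n\rfloor$, so that \eqref{eq:volume} holds. We choose $C'$ by (F1) with $M=\lfloor\eta2^{N-k}\rfloor$, for a parameter $\eta\to0$ with $\eta\ge n^{-1/2}$. Since $2^k\le n^{t+1}=2^{o(n)}$, rounding code sizes has a negligible effect. By \eqref{eq:cdim}, the dimension is at most $2^m$ provided that
\begin{equation}
|C|\Bigl(\pi_0+\frac{\pi_1}2+\frac{\pi_2}4\Bigr)\le(1-\eta)2^{N-k}.
\label{eq:budget}
\end{equation}

(b) Take $\eta=(nc)^{-1/2}$. For $C'$ we then have $v_{t+1}\to\infty$ and $v_{t+2}/n\to\infty$, so $\zeta=o(1)$. Put $\delta=|C|2^{-N}\binom nt$. Condition \eqref{eq:budget} becomes
\[
\delta\Bigl(\pi_0+\frac{\pi_1}2+\frac{\pi_2}4\Bigr)\le(1-\eta)c.
\]

For $t=1$, take $C$ from (F3), so that $\xi=1$ and $\delta=1+o(1)$. The graph of $1-\Phi$ has vertices $(0,0)$, $(\frac14,\frac12)$, $(\frac12,\frac34)$ and $(1,1)$. Hence for each $c'\in[0,1]$ there are weights with sum at most one such that
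\[
\pi_0+\frac{\pi_1}2+\frac{\pi_2}4=c',\qquad\pi_0+\frac{3\pi_1}4+\frac{\pi_2}2=1-\Phi(c').
\]
Take $c'=(1-\eta)c/\max\{\delta,1\}=c-o(1)$.

For $t\ge2$, take the BCH code of (F2). Its balls of radius $t$ are disjoint, so $\xi=(1+o(1))\delta$. Also $\delta\ge(8-o(1))c_t$. We may therefore take $\pi_2=4(1-\eta)c/\delta\le1$, which gives $\xi\pi_2/2=2c-o(1)=1-\Phi(c)-o(1)$.

In either case, round the weights down to multiples of $1/|C|$. Then \eqref{eq:cerr} gives $D^{\fC}\le t+\Phi(c)+o(1)$.

(c) Put $R=nc/((t+1)^2\ln n)$, which tends to infinity, and take $\eta=R^{-1/2}$. For $C'$ we have
\[
v_{t+2}\ge v_{t+1}=(1+o(1))\frac{\eta cn}{t+1}\ge(1+o(1))\sqrt R\,\ln n.
\]
Hence $\zeta=o(1/n)=o(c)$. Choose $C$ by (F1) with $M=\lfloor4(1-\eta)2^{N-k}\rfloor$, and let $\pi_2=1$. Then \eqref{eq:budget} holds, and $\xi\ge(4-o(1))c$ because $c\to0$. Thus
\[
D^{\fC}\le t+1-\frac\xi2\Bigl(1-\frac1L\Bigr)+\zeta\le t+1-(2-o(1))c.
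\]
For the classical code, take $M=\lfloor(1-\eta)2^{N-k}\rfloor$ and $\pi_0=1$. Then $\xi\ge(1-o(1))c$, and \eqref{eq:cerr} gives $D^{\fC}\le t+1-(1-o(1))c$.
\end{proof}

Part (a), part (b) with $t=1$, and the known case $k=1$ together cover every redundancy with $2^k=o(n^2)$. Part (c) gives the comparison with classical memory.

\begin{corollary}\label{cor:onebit}
Relation \eqref{eq:onebit} holds under the assumptions of Theorem~\ref{thm:qrac}(c). If $K=K(n)\to\infty$ and $\log K=o(\log n)$, then it holds uniformly for all but $o(K)$ of the redundancies $k\in\{1,\ldots,K\}$.
\end{corollary}

\begin{proof}
Replacing $m$ by $m+1$ doubles $c$. By Theorem~\ref{thm:qrac}(c), both $D^C_{n,m}-D^Q_{n,m}$ and $D^C_{n,m}-D^C_{n,m+1}$ equal $(1+o(1))c$. This is \eqref{eq:onebit}.

For $k\le K$, choose the largest $t\le n/2$ with $\binom nt\le2^k$. Then $(t+1)/n<c\le1$. Call $k$ good if
\[
K(t+1)^2(\ln n)/n\le c\le1/K.
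\]
The assumptions of Theorem~\ref{thm:qrac}(c) hold uniformly over good $k$. Since $c$ halves when $k$ increases by one, each value of $t$ accounts for $O(\log K+\log\log n)=o(\log n)$ values of $k$ that are not good.

If $K\ge\frac12\log_2n$, then \eqref{eq:tk} allows only $O(K/\log n)$ values of $t$, so there are $o(K)$ exceptions. If $K<\frac12\log_2n$, then $t=0$ and $c>n^{-1/2}$. For large $n$, the only exceptions are then those with $k<\log_2K$.
\end{proof}

\section{Discussion}

For total error $o(\sqrt{n/\log n})$, we found the asymptotically exact tradeoff between reading single bits and guessing the whole string. It keeps the staircase shape of the classical sphere-covering bound, with each step $1-c$ replaced by $\Phi(c)$. The codes proved optimal in \cite{TJ} sit at the two interior vertices of the first step. Every later step in our range has the same shape, and classical noise combined with at most two copies of Suzuki's code attains all of it.

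Two questions remain. For QRACs with fixed $t\ge2$, we lack a matching construction for some $k$ within a bounded distance of $\log_2\binom nt$. Coverings of radius $t$ with density tending to one would close this gap, as (F3) does for $t=1$. Also, our converse stops short of $t=\sqrt n$, where two random error patterns of weight $t$ begin to intersect. We do not know whether \eqref{eq:main} holds for all $t=o(n)$.

\end{document}
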